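# $\Theta(\sqrt{d\log T})$ Projections for Smooth and Strongly Convex Stochastic Optimization over Arbitrary Convex Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Yang, Jin and He (2013) showed that $O(\log T)$ projections suffice to minimize a smooth and strongly convex function at the optimal $O(1/T)$ rate, over any convex domain, using stochastic gradients at feasible points only. We determine how far this number can be reduced. In dimension $d$, we attain the same rate on every domain with $O(\sqrt{d\log T})$ projections plus lower-order terms. The leading term does not involve the condition number. The algorithm uses composite projections in general, and Euclidean projections when the gradient vanishes at the optimum. We prove a matching lower bound for randomized algorithms with unlimited exact gradients. If only Euclidean projections are available and the gradient at the optimum has relative size at most $\zeta$, the answer is $\Theta(\sqrt{d\log T}+\log(1+\zeta^2T))$. For a fixed condition number of at least 2, these bounds are tight when $2\le d\le\log T/(\log\log T)^4$. When $d\ge\log T$, both kinds of projection require $\Omega(\log T)$ calls.

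## 1 Introduction

We consider the problem
$$\min_{w\in\mathcal D}F(w),$$
where $\mathcal D\subset\mathbb R^d$ is convex and $F$ is $L$-smooth and $\lambda$-strongly convex. At any *feasible* point, an oracle supplies an unbiased estimate of $\nabla F$ with norm at most $G$. An algorithm is judged by its excess risk $F(\hat w)-F(w_*)$, where $\hat w$ is its output and $w_*$ is the minimizer. With $T$ oracle calls, the best worst-case risk is of order $G^2/(\lambda T)$.

Standard methods reach this risk by projecting onto $\mathcal D$ after every call. Zhang et al. (2013) reach it with $O(\kappa\log T)$ projections, where $\kappa=L/\lambda$, and assume no structure on $\mathcal D$. Their logarithm mirrors the linear convergence of deterministic gradient methods. As a count of gradients, linear convergence cannot be improved even in fixed dimension (Nemirovski and Yudin, 1983). Projections are a different resource, because each one enlarges the region in which gradients may be collected. This raises two questions.

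1. Can the optimal rate be attained with $o(\log T)$ projections on every convex domain, however irregular its boundary?
2. If so, what is the right order, and when does $\log T$ become necessary?

We answer both. The answers depend on the dimension, on a bound $\|\nabla F(w_*)\|\le\zeta G$, and on whether a projection may carry a convex penalty, as in the composite gradient mapping of Nesterov (2013). For fixed $\kappa\ge2$, the optimal number of projections is as follows.

| | $2\le d\le\log T/(\log\log T)^4$ | $d\ge\log T$ |
|---|---|---|
| Composite projections | $\Theta(\sqrt{d\log T})$ | $\Theta(\log T)$ |
| Euclidean projections | $\Theta(\sqrt{d\log T}+\log(1+\zeta^2T))$ | $\Theta(\log T)$ |

The case $\zeta=1$ imposes no restriction. The case $\zeta=0$ covers well-specified statistical models whose true parameter lies in $\mathcal D$, possibly on its boundary.

The upper bound rests on a geometric alternative. A suitably aimed projection either brings the convex hull of the known feasible points very close to $w_*$, or removes a constant fraction of the directions that could separate $w_*$ from that hull. The second outcome can occur only a limited number of times. For the lower bound, we construct a Cantor-like domain on which this trade-off is exact up to constants.

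## 2 Related Work

### 2.1 Algorithms with few projections

Adding mini-batches to the multi-stage accelerated method of Ghadimi and Lan (2013) improves the count of Zhang et al. to $O(\sqrt\kappa\log T)$. To our knowledge, this is the best published bound in the present model. Its deterministic analogue remains the benchmark for exact proximal oracles (Garber, 2026).

Mahdavi et al. (2012) and Chen et al. (2016) use one or logarithmically many projections, but they evaluate the gradient of a constraint function and query $F$ outside $\mathcal D$. Thekumparampil et al. (2020) reduce the number of projections for nonsmooth objectives, also by querying outside $\mathcal D$.

### 2.2 Lower bounds

Chain constructions give logarithmic lower bounds for communication rounds and proximal oracles (Arjevani and Shamir, 2015; Woodworth and Srebro, 2016). Their dimension grows with the accuracy. Garber (2026) proves lower bounds for oracles weaker than a projection.

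For linear minimization oracles, Aggarwal (2026) shows that feasibility confines a learner to the convex hull of the points it has been given. See also Weibel et al. (2026). Lemma 5 adapts this observation. Hiding a minimizer by nested local perturbations goes back to Nemirovski and Yudin (1983).

### 2.3 Polyhedral approximation and cutting planes

Working over the hull of previously generated points is the idea of simplicial decomposition (von Hohenbalken, 1977). For set intersection problems, Pang (2015) obtains superlinear convergence under regularity conditions by storing the halfspaces that projections produce.

Our volume argument is closest to the low-regret cutting-plane method of Gollapudi et al. (2021), which queries the centroid of a thickened knowledge set. Keeping one potential per scale follows Liu et al. (2021). In our setting the correct cut depends on the unknown $w_*$, and a recursion over scales is needed to compute it cheaply.

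## 3 Projection Complexity of Smooth and Strongly Convex Optimization

### 3.1 Preliminaries

Norms are Euclidean, $B(x,r)$ is a closed ball, and logarithms are natural unless indicated.

**Definition 1.** An *instance* consists of a compact convex set $\mathcal D\subset\mathbb R^d$, a point $w_0\in\mathcal D$, a differentiable function $F$, and a gradient oracle. For all $u,w\in\mathcal D$,
$$\|\nabla F(u)-\nabla F(w)\|\le L\|u-w\|,\qquad F(w)\ge F(u)+\langle\nabla F(u),w-u\rangle+\tfrac\lambda2\|w-u\|^2 .$$
At $w\in\mathcal D$, the oracle uses fresh randomness to return a vector with mean $\nabla F(w)$ and norm at most $G$. For $\zeta\in[0,1]$, the instance is *$\zeta$-stationary* if $\|\nabla F(w_*)\|\le\zeta G$.

**Definition 2.** A *composite projection* takes a point $y$ and a convex function $h:\mathbb R^d\to\mathbb R$, both chosen by the algorithm, and returns
$$\arg\min_{w\in\mathcal D}\ \tfrac12\|w-y\|^2+h(w).$$
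The *Euclidean projection* $\Pi_{\mathcal D}(y)$ is the case $h=0$.

We make the following assumptions about algorithms.

- An algorithm knows $d,\lambda,L,G,T,\zeta$ and $w_0$. It may be randomized, and it accesses $\mathcal D$ only through projections.
- On every instance, $\zeta$-stationary or not, its gradient queries and its output lie in $\mathcal D$ almost surely.

Except in the theorem statements, we rescale so that $\lambda=G=1$ and $L=\kappa$. Strong convexity and optimality give $\|w-w_*\|^2\le\langle\nabla F(w),w-w_*\rangle$. For $w\in\mathcal D$ we therefore have
$$\|w-w_*\|\le\|\nabla F(w)\|\le1,\qquad F(w)-F(w_*)\ge\tfrac12\|w-w_*\|^2. \tag{1}$$

At any moment, $S$ denotes the set consisting of $w_0$ and all projection outputs so far.

### 3.2 The Algorithm

Let $\ell=8\log(2T^2)$. The algorithm has a composite version and a Euclidean version, built from three subroutines.

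**Est$(w,\varepsilon)$** averages $\lceil\ell/\varepsilon^2\rceil$ stochastic gradients at $w$.

**Step$(w,\varepsilon)$** returns $\Pi_{\mathcal D}(w-\mathrm{Est}(w,\varepsilon)/\kappa)$.

**Locate$(x,r,\varepsilon)$** takes a maximal $\varepsilon$-separated subset $U$ of $\operatorname{conv}(S)\cap B(x,2r)$ and computes $\hat g_u=\mathrm{Est}(u,\varepsilon)$ for each $u\in U$.

- The Euclidean version returns a point $u\in U$ with the smallest $\|\hat g_u\|$.
- The composite version finds numbers $f_u$ and vectors $g_u$ such that, for all $u,u'\in U$,
$$\|g_u-\hat g_u\|\le\varepsilon,\qquad f_{u'}\ge f_u+\langle g_u,u'-u\rangle+\tfrac12\|u'-u\|^2. \tag{2}$$
It returns the minimizer over $\mathcal D$ of $\varphi=\max_u\varphi_u$, where $\varphi_u(w)=f_u+\langle g_u,w-u\rangle+\frac14\|w-u\|^2$. This is one composite projection with a piecewise linear $h$.

The method works on levels $j=0,\dots,J$, with parameters
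$$\rho_0=\frac1{228\,d\kappa^3},\quad \rho_j=\rho_{j-1}^2,\quad m_j=\log\frac1{\rho_j},\quad J=\min\{j\ge0:dm_j^2\ge\log T\},\quad n_0=\Big\lceil2\kappa\log\frac2{\rho_0}\Big\rceil.$$
A call at level $j$ shrinks the radius of a ball containing $w_*$ by the factor $\rho_j$. Each level $j\ge1$ keeps a convex set $N_j$ of candidate separating directions. It starts as the unit ball and persists between calls.

> **Algorithm 1: Zoom$_j(x,r)$**
>
> 1. If $j=0$, repeat $x\leftarrow\mathrm{Step}(x,\rho_0r/4)$ a total of $n_0$ times and return $x$.
> 2. Set $\varepsilon=\rho_j^2r$ and $\delta=\rho_j^3r$. Let $c$ be the centroid of $N_j$.
> 3. Compute $p=\Pi_{\mathcal D}(x+\rho_j^{-3}rc)$.
> 4. Compute $x'=\mathrm{Locate}(x,r,\varepsilon)$.
> 5. If $\|x'-\mathrm{Step}(x',\varepsilon)\|\le113\kappa^2\varepsilon$, return $x'$.
> 6. Otherwise the call is a *miss*. For $i=0,\dots,5$, set $x\leftarrow\mathrm{Zoom}_{j-1}(x,\rho_{j-1}^ir)$.
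> 7. Set $N_j\leftarrow\{\nu\in N_j:\langle\nu,p-x\rangle\le\delta\}$ and return $x$.

Steps 3 to 5 try to gain the whole factor $\rho_j$ with at most three projections. After a miss, the level below locates $w_*$ accurately enough to make the cut in Step 7.

For the main routine, define
$$P_1=441\,d\Big(m_0n_0+3\sum_{j=1}^Jm_j\Big),\qquad r_{\min}=\max\Big\{\sqrt{4\ell P_1/T},\ \zeta\Big\},$$
where the entry $\zeta$ is dropped in the composite version. Also set
$$\eta=\frac1{\sqrt6\kappa},\qquad M=\lceil4/\eta\rceil,\qquad k^\dagger=\lceil\log_4(Tr_{\min}^2\rho_0^{-18d})\rceil .$$

> **Algorithm 2**
>
> 1. If $T<8Mk^\dagger$, run Epoch-GD (Hazan and Kale, 2014) and return its output.
> 2. Set $x=w_0$ and $r=1$.
> 3. For $j=J,\dots,0$: while $\rho_j^{9d}r\ge r_{\min}$, set $x\leftarrow\mathrm{Zoom}_j(x,r)$ and $r\leftarrow\rho_jr$.
> 4. Starting from $x$, run $k^\dagger$ epochs of the mini-batch extra-gradient method of Zhang et al. (2013). Use step size $\eta$, $M$ iterations per epoch, and batch size $B_i=\lceil2^{i-k^\dagger}T/(16M)\rceil$ in epoch $i$. Return the result.
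>
> Step 3 is aborted, with $x=w_0$, if (2) is infeasible or if the step is about to exceed $P_1$ projections or $T/2$ gradient calls.

All gradient queries and the output lie in $\operatorname{conv}(S)\subset\mathcal D$.

### 3.3 The main results

The first theorem is the upper bound.

**Theorem 1.** *Let $T\ge3$. Algorithm 2 makes at most $T$ gradient calls. On every instance, its composite version satisfies*
$$\mathrm E[F(\hat w)-F(w_*)]\le\frac{961\,G^2}{\lambda T}$$
*and uses*
$$O\Big(\sqrt{d\log T}+\kappa\big[d\log^2(2d\kappa)+\log\log T\big]\Big)$$
*projections. On every $\zeta$-stationary instance, its Euclidean version has the same risk bound and uses $O(\kappa\log(1+\zeta^2T))$ additional projections. The implied constants are absolute.*

The next two theorems are lower bounds. They allow any finite number of exact gradient queries, and $C$ denotes an absolute constant.

**Theorem 2.** *Let $d\ge2$, $\kappa\ge2$ and $P\ge1$. There is a polytope $\mathcal D\subset\mathbb R^d$ with the following property. For every algorithm making at most $P$ composite projections, some $0$-stationary instance on $\mathcal D$ has*
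$$\mathrm E[F(\hat w)-F(w_*)]\ge\frac{G^2}\lambda\exp\Big(-C\Big[P+\frac{P^2}d\Big]\Big).$$

**Theorem 3.** *Let $d\ge2$, $\kappa\ge2$, $P\ge1$ and $\zeta\in(0,1]$. There is an objective $F$, which may be disclosed to the algorithm, with the following property. For every algorithm making at most $P$ Euclidean projections, some $\zeta$-stationary instance with objective $F$ has*
$$\mathrm E[F(\hat w)-F(w_*)]\ge\frac{\zeta^2G^2}\lambda e^{-CP}.$$

To obtain the table in Section 1, fix $\kappa\ge2$ and a target risk $c_0G^2/(\lambda T)$ with constant $c_0\ge961$. Theorem 2 forces $P=\Omega(\min\{\log T,\sqrt{d\log T}\})$. For Euclidean projections, Theorem 3 also forces $CP\ge\log(\zeta^2T/c_0)$. When $d\le\log T/(\log\log T)^4$, the bracket in Theorem 1 is $O(\sqrt{d\log T})$, so the bounds match. When $d\ge\log T$, the matching upper bound is that of Zhang et al.

**Remark.** Fix $d,\kappa\ge2$ and let $T\to\infty$. With composite projections, or with $\zeta=0$, the optimal count eventually lies between two *absolute* multiples of $\sqrt{d\log T}$. Zhang et al. conjectured that their factor $\kappa$ could be lowered to $\sqrt\kappa$. In this regime it disappears from the leading term.

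These results concern oracle complexity. A composite projection can cost more than a Euclidean one, and we make no claim that Algorithm 2 is practical.

## 4 Analysis

Proofs of the auxiliary lemmas are in the appendices.

### 4.1 Proof of Theorem 1

Call an estimate *accurate* if $\|\mathrm{Est}(w,\varepsilon)-\nabla F(w)\|\le\varepsilon$. Lemmas 1 to 4 assume that all estimates are accurate and ignore the abort rule. The first two describe the subroutines.

**Lemma 1.** *Let $x\in\mathcal D$ and $x^+=\mathrm{Step}(x,\varepsilon)$. Then*
$$\|x^+-w_*\|\le\Big(1-\frac1{2\kappa}\Big)\|x-w_*\|+\frac\varepsilon\kappa.$$
*Consequently $\|x-x^+\|\le2\|x-w_*\|+\varepsilon$ and $\|x-w_*\|\le2\kappa\|x-x^+\|+2\varepsilon$.*

**Lemma 2.** *The system (2) is feasible. Suppose that $\|x-w_*\|\le r$ and $\operatorname{dist}(w_*,\operatorname{conv}S)\le\varepsilon\le r$. In the Euclidean version, suppose also that $\zeta\le\varepsilon$. Then $\|\mathrm{Locate}(x,r,\varepsilon)-w_*\|\le56\kappa^2\varepsilon$.*

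Consider a call $\mathrm{Zoom}_j(x,r)$ made directly by Algorithm 2. Every call nested inside it has radius at least $(\rho_0\cdots\rho_{j-1})^5r\ge\rho_j^5r$. Hence every accuracy parameter and every net used during the call satisfy
$$\varepsilon\ge\rho_j^7r\ge r_{\min},\qquad |U|\le(5/\rho_j^2)^d\le\rho_j^{-3d}. \tag{3}$$
In particular, the condition $\zeta\le\varepsilon$ always holds in the Euclidean version.

The next lemma is the main step. Its bound is independent of the domain and of the number of calls.

**Lemma 3.** *Every call $\mathrm{Zoom}_j(x,r)$ starts with $\|x-w_*\|\le r$ and returns a point within $\rho_jr$ of $w_*$. Over the whole run, level $j\ge1$ has at most $36\,dm_j$ misses.*

**Proof.** We first show by induction on $j$ that a call with $\|x-w_*\|\le r$ returns a point within $\rho_jr$ of $w_*$. At level 0, Lemma 1 bounds the final distance by $\rho_0r/2+2(\rho_0r/4)$. At level $j\ge1$, a point returned in Step 5 is within $228\kappa^3\varepsilon\le\rho_jr$, again by Lemma 1. A point returned in Step 7 is within $\rho_{j-1}^6r=\delta$, by induction. Since $\|w_0-w_*\|\le1$, all calls start as claimed.

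Now fix $j\ge1$ and write $\rho=\rho_j$. Consider a miss, let $N$ and $N'$ be the set $N_j$ before and after its cut, and put $z=p-w_*$. We establish three facts.

*(a) The centroid satisfies $\langle c,z\rangle\ge-\delta/4$.* The optimality condition for the projection in Step 3 is $\langle x+\rho^{-3}rc-p,\,w_*-p\rangle\le0$. It gives
$$\rho^{-3}r\langle c,z\rangle\ge\|z\|^2-r\|z\|\ge-r^2/4 .$$

*(b) Some $\nu_0\in N$ satisfies $\langle\nu_0-c,z\rangle\le-\varepsilon/2$.* If $\operatorname{dist}(w_*,\operatorname{conv}S)\le\varepsilon$ held at the start of Step 4, Lemmas 1 and 2 would make the test in Step 5 succeed. So there is a unit vector $\nu_0$ with $\langle\nu_0,s-w_*\rangle<-\varepsilon$ for all $s$ then in $S$, including $p$.

Any earlier cut at this level has the form $\langle\nu,\tilde p-\tilde x\rangle\le\tilde\delta$, with $\tilde p\in S$ and $\|\tilde x-w_*\|\le\tilde\delta$. The vector $\nu_0$ satisfies every such cut, so $\nu_0\in N$. By (a), $\langle\nu_0-c,z\rangle\le-\varepsilon+\delta/4\le-\varepsilon/2$. In particular, $z\ne0$.

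*(c) Every $\nu\in N'$ satisfies $\langle\nu-c,z\rangle\le3\delta$.* The point $x$ in Step 7 is within $\delta$ of $w_*$, so $\langle\nu,z\rangle\le2\delta$. Now use (a).

Since $\delta=\rho\varepsilon$, facts (b) and (c) show that the map $\nu\mapsto(\nu+6\rho\nu_0)/(1+6\rho)$ sends $N'$ into $\{\nu\in N:\langle\nu-c,z\rangle\le0\}$. By the theorem of Grünbaum (1960), a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. As $6\rho d\le1/4$,
$$\operatorname{vol}N'\le(1+6\rho)^d(1-1/e)\operatorname{vol}N\le0.82\operatorname{vol}N .$$

On the other hand, each cut has $\|p-x\|\le\rho^{-3}r+r+\delta\le2\rho^{-3}r$. Hence $N_j$ always contains $B(0,\rho^6/2)$. The number of misses is therefore at most $d\log(2\rho^{-6})/\log(1/0.82)\le36\,dm_j$. ∎

We can now add up the costs.

**Lemma 4.** *Step 3 of Algorithm 2 uses at most $P_1=O(\sqrt{d\log T}+\kappa dm_0^2)$ projections and at most $T/2$ gradient calls. It ends with $\|x-w_*\|\le r_{\min}\rho_0^{-9d}$.*

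**Proof.** Since $r_{\min}\ge1/T$, level $J$ is called at most $(\log T)/m_J\le dm_J$ times.

For $j<J$, the loop at level $j$ starts with $r<r_{\min}\rho_j^{-18d}$, so it makes at most $9d$ direct calls. By Lemma 3, misses at level $j+1$ cause at most $6\cdot36\,dm_{j+1}=432\,dm_j$ further calls. Thus each level $j$ is called at most $441\,dm_j$ times.

Excluding recursion, a call costs $n_0$ projections at level 0 and at most three at other levels. The total is at most $P_1$. If $J\ge1$, then $\sum_{j=1}^Jm_j\le2m_J\le4\sqrt{(\log T)/d}$, which gives the stated order of $P_1$.

Charge the estimates of Locate to the projection in Step 3 of Algorithm 1, and the estimate of Step to its own projection. By (3), each projection is charged at most
$$\rho_j^{-3d}\cdot\frac{2\ell}{\rho_j^{14}r^2}\le\frac{2\ell}{(\rho_j^{9d}r)^2}\le\frac{2\ell}{r_{\min}^2}\le\frac T{2P_1}$$
gradient calls. The last claim follows from Lemma 3 and the exit condition at level 0. ∎

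**Proof of Theorem 1.** By the definitions,
$$k^\dagger=O\big(dm_0+\log\log T+\log(1+\zeta^2T)\big),$$
with the last term absent in the composite version. Also $M=O(\kappa)$ and $m_0=O(\log(2d\kappa))$.

Epoch-GD has expected excess risk at most $16/T$ and uses at most $T$ gradients and $T$ projections (Hazan and Kale, 2014). This settles the case $T<8Mk^\dagger$. Otherwise, Algorithm 2 makes at most $P_1+2Mk^\dagger$ projections. Its last step uses $2M\sum_iB_i\le T/4+2Mk^\dagger\le T/2$ gradients. It remains to bound the risk.

For independent centered vectors of norm at most 2, an average of $n$ terms has norm above $\varepsilon$ with probability at most $2e^{-n\varepsilon^2/8}$ (Pinelis, 1994). So each estimate is inaccurate with conditional probability at most $T^{-2}$, and all are accurate with probability at least $1-1/T$.

On that event no abort occurs. Indeed, an accurate partial run can be completed with exact gradients, and Lemmas 2 and 4 apply to the completed run. By (1), Step 4 thus starts with
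$$\Delta_0:=\tfrac12\mathrm E\|x-w_*\|^2\le\tfrac12\big(r_{\min}^2\rho_0^{-18d}+1/T\big).$$

We use the inner-loop lemma of Zhang et al. (2013, Section 4.1). It concerns one epoch from a point $w$, with $\eta=1/(\sqrt6L)$, $M$ iterations and batch size $B$. The epoch uses $2M$ projections and $2MB$ gradients, and its output has expected excess risk at most
$$\frac{\|w-w_*\|^2}{2M\eta}+\frac{6\eta G^2}B.$$
Let $\Delta_i$ be the expected excess risk after epoch $i$. Since $4\le M\eta\le5$, this bound and (1) give $\Delta_i\le\Delta_{i-1}/4+480\cdot2^{k^\dagger-i}/T$. Hence $\Delta_{k^\dagger}\le4^{-k^\dagger}\Delta_0+960/T\le961/T$. ∎

### 4.2 Proof of Theorem 2

We need three tools. The first turns feasibility into a geometric restriction.

**Lemma 5.** *On any instance with exact gradients, almost surely each gradient query and the output lie in the convex hull of the current set $S$.*

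The second limits the speed of a search in a tree. Let $\sigma$ be a uniformly random word of length $K$ over $q$ letters, and let $\sigma|k$ be its prefix of length $k$. A *guess* is a set of words that contains the empty word, is closed under taking prefixes, and contains at most $q-1$ one-letter extensions of any word. Given guesses $Q_1,\dots,Q_P$ depending on $\sigma$, define $R_0=1$ and
$$R_t=\min\Big\{K,\ \max\big\{R_{t-1},\ 1+\max\{k:\sigma|k\in Q_t\}\big\}\Big\}.$$
We think of $R_t$ as the number of letters revealed after $t$ guesses.

**Lemma 6.** *Suppose that $Q_t(\tau)=Q_t(\sigma)$ whenever $\tau$ and $\sigma$ share their first $R_{t-1}(\sigma)$ letters. Then, given $\sigma|R_t$, the remaining letters are independent and uniform. If $K=2qP+1$, then $\Pr(R_P<K)\ge1/2$.*

The third is a bump that shifts a gradient locally. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to 1 on $[0,\frac12]$ and to 0 on $[1,\infty)$. Put
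$$\psi_{x,r,s}(w)=\chi(\|w-x\|/r)\,\langle s,w-x\rangle .$$
This function has gradient $s$ on $B(x,r/2)$. It vanishes with its derivatives when $\|w-x\|\ge r$. Its Hessian is nonzero only on the *shell* $r/2<\|w-x\|<r$. With $C_0=1+4\sup|\chi'|+\sup|\chi''|$, differentiation gives, in every dimension,
$$|\psi|\le r\|s\|,\qquad\|\nabla\psi\|\le C_0\|s\|,\qquad\|\nabla^2\psi\|\le C_0\|s\|/r. \tag{4}$$
From now on, $A=1000\,C_0$.

**The domain.** Let $K=4P+1$, $n=\lceil K/\lfloor d/2\rfloor\rceil$ and $\beta=4^{-n}/A$. Split $\{1,\dots,K\}$ into consecutive blocks of length $n$, the last possibly shorter. Block $i$ uses the coordinate vectors $e_{2i-1}$ and $e_{2i}$. For $\sigma\in\{-1,1\}^K$ and $k=(i-1)n+j$ with $1\le j\le n$, define
$$a_k=\sum_{l=1}^j4^{-l}\sigma_{(i-1)n+l},\qquad b_k=e_{2i-1}-(a_k-4^{-j}\sigma_k)\,e_{2i},\qquad \nu_k=a_ke_{2i-1}+e_{2i}.$$
The vector $b_k$ depends only on the earlier letters of its own block. Both $b_k$ and $\nu_k$ have norm at most $1.06$.

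Suppose $l\le k$ lie in the same block. Then $\langle\nu_k,b_l\rangle$ is a signed sum of consecutive powers of $1/4$ whose leading term has sign $\sigma_l$. Hence
$$\sigma_l\langle\nu_k,b_l\rangle\ge\tfrac23\,4^{-n}=\tfrac23A\beta. \tag{5}$$

Set
$$x_k(\sigma)=\sum_{l=1}^k\beta^l\sigma_lb_l(\sigma),\qquad r_k=\tfrac A4\beta^{k+1},\qquad\mathcal D=\operatorname{conv}\{x_K(\sigma):\sigma\in\{-1,1\}^K\}.$$
We will use the tail bound $\sum_{l>k}\beta^l\|b_l\|\le1.1\beta^{k+1}$. The uniform average of the points $x_K(\sigma)$ is $0$, and we take $w_0=0$.

The next lemma says that a cluster of these points cannot be approached without putting most of the weight on it.

**Lemma 7.** *Let $1\le k\le K$, and let $w=\sum_\tau\alpha_\tau x_K(\tau)$ be a convex combination in which the words extending $\sigma|k$ have total weight at most $1/2$. Then $\|w-x_k(\sigma)\|\ge r_k$.*

**Proof.** Let $k$ lie in block $i$. For $i'\le i$, put $t(i')=\min\{k,i'n\}$, and define
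$$\nu=\sum_{i'\le i}\beta^{k-t(i')}\nu_{t(i')}(\sigma).$$
The exponents are distinct nonnegative integers, so $\|\nu\|\le1.1$.

Fix $\tau$ and $i'\le i$. Write $t=t(i')$ and $\gamma=\langle\nu_t(\sigma),x_k(\sigma)-x_K(\tau)\rangle$. Only indices in block $i'$ contribute to $\gamma$. There are two cases.

- If $\sigma$ and $\tau$ agree at all indices up to $t$ in this block, those terms cancel. Then $\gamma=0$ for $i'<i$, and $\gamma\ge-2\beta^{k+1}$ for $i'=i$.
- Otherwise, let $l\le t$ be the first index of the block at which they differ. Then $b_l(\sigma)=b_l(\tau)$. By (5) and the tail bound, $\gamma\ge(\frac43A-3)\beta^{l+1}\ge A\beta^{t+1}$.

Multiplying by the weights $\beta^{k-t}$ and summing over blocks gives
$$\langle\nu,x_k(\sigma)-x_K(\tau)\rangle\ge\big(A\cdot\mathbf 1[\tau|k\ne\sigma|k]-2\big)\beta^{k+1}.$$
Averaging with the weights $\alpha_\tau$ yields $1.1\,\|w-x_k(\sigma)\|\ge(A/2-2)\beta^{k+1}$, which proves the claim. ∎

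**The objectives.** Writing $x_k=x_k(\sigma)$, let
$$F_\sigma(w)=\frac32\Big[\frac12\|w\|^2-\sum_{k=0}^{K-1}\psi_{x_k,\,r_k,\,x_{k+1}-x_k}(w)\Big].$$
We have $\|x_{k+1}-x_k\|\le4.4\,r_k/A$ and $B(x_{k+1},r_{k+1})\subset B(x_k,r_k/2)$. So the shells are disjoint, and (4) gives $I\preceq\nabla^2F_\sigma\preceq2I$.

The point $x_K$ lies in $B(x_k,r_k/2)$ for every $k$. The gradient there telescopes to zero, so $w_*=x_K$ and the instance is $0$-stationary. On $\mathcal D$ we have $\|\nabla F_\sigma\|\le2\operatorname{diam}\mathcal D\le1$. Finally,
$$\text{if }\|w-x_k(\sigma)\|\ge r_k\text{ and }\tau|k=\sigma|k,\text{ then }\nabla F_\tau(w)=\nabla F_\sigma(w). \tag{6}$$

**Proof of Theorem 2.** Draw $\sigma$ uniformly. Fix a random seed for which the conclusion of Lemma 5 holds for every $\sigma$. Almost every seed qualifies. We may assume that exactly $P$ projections are made.

For each $p\in\mathcal D$, fix one representation as a convex combination of the points $x_K(\tau)$, using uniform weights for $w_0$. Let $Q_t$ consist of the words whose extensions have total weight above $1/2$ in the $t$-th projection output. This is a guess with $q=2$.

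Suppose $R_t=k<K$. Then $w_0$ and the first $t$ outputs each put weight at most $1/2$ on the extensions of $\sigma|k$, and so does any convex combination of them. By Lemmas 5 and 7, all gradient queries made before the next projection are at distance at least $r_k$ from $x_k$. By (6), the run through that projection is the same for all $\tau$ extending $\sigma|k$. The hypothesis of Lemma 6 therefore holds.

Thus, with probability at least $1/2$, we have $R_P=k$ for some $k<K$. On this event Lemma 7 gives $\|\hat w-x_k\|\ge r_k$, and hence $\|\hat w-w_*\|\ge r_k/2\ge r_{K-1}/2$. By (1), the risk averaged over $\sigma$ and the seed is at least
$$r_{K-1}^2/16\ge\beta^{2K}=\exp\big(-2K[n\log4+\log A]\big).$$
Some $\sigma$ has at least this expected risk. The theorem follows from $K\le5P$ and $n\le1+15P/d$. ∎

### 4.3 Proof of Theorem 3

Here the objective is fixed and the word is hidden in the domain. It suffices to work in the plane. For larger $d$, embed the domain and add $\frac\lambda2$ times the squared norm of the other coordinates to $F$. We rescale the construction at the end.

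Let $e(\theta)=(\cos\theta,\sin\theta)$, and let $g$ be smooth and $2\pi$-periodic with $|g|,|g''|\le1/4$. Then $1+g$ is the support function of a convex body $\mathcal C[g]$ with $0\in\mathcal C[g]\subset B(0,3/2)$. Its radius of curvature is $1+g+g''\in[\frac12,\frac32]$. Its boundary point with outer normal $e(\theta)$ is
$$p_g(\theta)=(1+g(\theta))\,e(\theta)+g'(\theta)\,e'(\theta).$$

Take the alphabet $\{-1,0,1\}$, $K=6P+1$ and $\beta=A^{-3}$. For a word $v$ of length $|v|$, put $\theta_v=\sum_lv_l\beta^l$. All bumps below are one-dimensional, supported in $(-\pi,\pi)$, and extended periodically.

**The objective.** Define
$$f=\sum_{|v|<K}\psi_{\theta_v,\ \beta^{|v|+1}/2,\ \beta^{|v|+1}/A}.$$
Let $H_v$ be the interval of radius $2\beta^{|v|+1}$ about $\theta_v$. It contains the support of the bump of $v$. The three intervals $H_{va}$ are disjoint, lie in $H_v$, and avoid the shell of $v$. Hence all shells are disjoint, and (4) gives $|f|,|f''|\le1/4$.

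For $|v|=k<K$, write
$$\Delta_v\phi=\phi(\theta_v+\beta^{k+1})+\phi(\theta_v-\beta^{k+1})-2\phi(\theta_v).$$
Bumps of words not extending $v$ have constant derivative on $H_v$. By translation symmetry, the bumps of proper extensions of $v$ contribute equally to $f'$ at the three points. Only the bump of $v$ remains, so
$$\Delta_vf'=-2\beta^{k+1}/A. \tag{7}$$

Let $E=5e(0)-\mathcal C[f]$ and $F=\frac12\operatorname{dist}(\cdot,E)^2$. On $B(0,3/2)$, the distance $t$ to $E$ lies in $[2,7]$ and equals $\|\nabla F\|$. The Hessian has eigenvalues $1$ and $t/(t+R)$, where $R\le3/2$ is the radius of curvature at the nearest point of $E$. So $F$ is 1-smooth and $\frac12$-strongly convex on this ball.

Put $\omega(\theta)=-5\sin\theta-f'(\theta)$. This function is 6-Lipschitz, and $|\omega(0)|\le\beta$. The point $5e(0)-p_f(\theta)$ of $E$ has outer normal $-e(\theta)$, and
$$5e(0)-p_f(\theta)-p_g(\theta)=(5\cos\theta-2-f-g)\,e(\theta)+(\omega-g')\,e'(\theta).$$
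It follows that, for $|\theta|\le2\beta$,
$$g'(\theta)=\omega(\theta)\ \Longrightarrow\ p_g(\theta)\text{ minimizes }F\text{ over }\mathcal C[g],\text{ with gradient }-t\,e(\theta)\text{ for some }t\ge2. \tag{8}$$

**The domains.** Let $I_v$ be the closed interval of radius $A\beta^{|v|+1}$ about $\theta_v$. Starting from $g_\emptyset=0$, define
$$g_{va}=g_v+\psi_{\theta_v,\ A\beta^{|v|+1},\ s},\qquad s=\omega(\theta_{va})-g_v'(\theta_v).$$
The interval $I_{va}$ lies in the central half of $I_v$. By induction, $g_v'=\omega(\theta_v)$ on $I_v$ for nonempty $v$, and $|s|\le7\beta^{|v|+1}$.

The shells along any word $\sigma$ of length $K$ are disjoint. So (4) gives $|g_\sigma|,|g_\sigma''|\le1/4$ and $|g_\sigma'|\le1$. For every nonempty prefix $v$ of $\sigma$, we also have
$$g_\sigma=g_v\text{ outside }I_v,\qquad|g_\sigma'-\omega(\theta_v)|\le A\beta^{|v|+1}\text{ on }I_v. \tag{9}$$
Take $\mathcal D_\sigma=\mathcal C[g_\sigma]$ and $w_0=0$. By (8), the minimizer is $p_{g_\sigma}(\theta_\sigma)$.

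Say that a point $y$ *hits* a nonempty word $v$ if $y=p_{g_\tau}(\theta)+te(\theta)$ for some $t>0$, some $\theta\in I_v$ and some $\tau$ of length $K$ extending $v$.

**Lemma 8.** *If $y$ does not hit $v$, then $\Pi_{\mathcal D_\tau}(y)$ is the same for all $\tau$ extending $v$. No point hits all three one-letter extensions of a word.*

**Proof of Theorem 3.** Fix the seed and draw $\sigma$ uniformly. Let $Q_t$ consist of the words all of whose nonempty prefixes are hit by the $t$-th projection query. By Lemma 8, $Q_t$ is a guess with $q=3$, and the first $t$ answers are determined by $\sigma|R_t$. Gradients carry no information about $\sigma$. Lemma 6 therefore gives $\Pr(R_P<K)\ge1/2$.

Condition on this event and on $\sigma|(K-1)$. The output is then fixed, while $\sigma_K$ is uniform. By (8), the gradients at the three possible minimizers are at least $2\sin\beta^K\ge\beta^K$ apart. Since $F$ is 1-smooth, so are the minimizers. Hence $\|\hat w-w_*\|\ge\beta^K/2$ with conditional probability at least $2/3$. The average risk is at least $\beta^{2K}/48$.

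Finally, put $s=\zeta/14$, and replace $\mathcal D_\sigma$ by $s\mathcal D_\sigma$ and $F$ by $2s^2F(\cdot/s)$. The new instances have $\lambda=1$, $L=2$ and gradients bounded by $\zeta$. Their average risk is at least $s^2\beta^{2K}/24\ge\zeta^2e^{-CP}$. ∎

## 5 Conclusion

The $O(\log T)$ projection bound for smooth and strongly convex stochastic optimization is tight when $d\ge\log T$. It is also tight in the plane if projections are Euclidean and the gradient at the optimum may be large. In low dimension, with composite projections or a stationary optimum, the right order over arbitrary convex domains is $\sqrt{d\log T}$.

Our bounds leave a gap of at most a factor $O((\log\log T)^2)$ when $\log T/(\log\log T)^4<d<\log T$. We also have not optimized the dependence of the additive terms on $\kappa$. It would be useful to know whether the same leading term can be reached without nets and centroids.

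## Appendix A. Proof of Lemma 1

Let $y=\Pi_{\mathcal D}(x-\nabla F(x)/\kappa)$. Smoothness, the optimality of $y$, and strong convexity give, in turn,
$$\begin{aligned}F(y)&\le F(x)+\langle\nabla F(x),y-x\rangle+\tfrac\kappa2\|y-x\|^2\\&\le F(x)+\langle\nabla F(x),w_*-x\rangle+\tfrac\kappa2\|w_*-x\|^2-\tfrac\kappa2\|w_*-y\|^2\\&\le F(w_*)+\tfrac{\kappa-1}2\|w_*-x\|^2-\tfrac\kappa2\|w_*-y\|^2.\end{aligned}$$
Since $F(y)\ge F(w_*)$, we get $\|y-w_*\|\le(1-\frac1{2\kappa})\|x-w_*\|$. Projection is nonexpansive, so $\|x^+-y\|\le\varepsilon/\kappa$. This proves the first inequality. The other two follow from it and the triangle inequality. ∎

## Appendix B. Proof of Lemma 2

The choice $f_u=F(u)$, $g_u=\nabla F(u)$ satisfies (2). The point of $\operatorname{conv}S$ nearest to $w_*$ lies in $B(x,2r)$. Hence some $u'\in U$ has $\|u'-w_*\|\le2\varepsilon$.

In the Euclidean version, (1) shows that the returned point $u$ satisfies
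$$\|u-w_*\|\le\|\nabla F(u)\|\le\|\nabla F(u')\|+2\varepsilon\le\zeta+2\kappa\varepsilon+2\varepsilon\le5\kappa\varepsilon .$$

In the composite version, $\|g_u-\nabla F(u)\|\le2\varepsilon$ for all $u\in U$. Choose $u$ with $\varphi_u(w_*)=\varphi(w_*)$, and let $t=\|u-u'\|$. The function $\varphi_u-\varphi_{u'}$ is affine, and its gradient has norm at most $\frac32\kappa t+4\varepsilon$. It is nonnegative at $w_*$, and by (2) it is at most $-t^2/4$ at $u'$. Thus $t^2\le12\kappa\varepsilon t+32\varepsilon^2$, which implies $t\le15\kappa\varepsilon$.

It follows that $\|u-w_*\|\le17\kappa\varepsilon$. So $s=\nabla\varphi_u(w_*)=g_u+\frac12(w_*-u)$ satisfies $\|s-\nabla F(w_*)\|\le28\kappa^2\varepsilon$.

Let $x'$ be the returned point and $z=x'-w_*$. From $\varphi\ge\varphi_u$ and the $\frac12$-strong convexity of $\varphi$,
$$\varphi(x')\ge\varphi(w_*)+\langle s,z\rangle+\tfrac14\|z\|^2,\qquad\varphi(w_*)\ge\varphi(x')+\tfrac14\|z\|^2 .$$
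Adding these and using $\langle\nabla F(w_*),z\rangle\ge0$ gives $\frac12\|z\|^2\le28\kappa^2\varepsilon\|z\|$. ∎

## Appendix C. Proof of Lemma 5

Suppose that, with positive probability, a gradient query or the output lies outside the current hull. Consider the first such point. Some closed halfspace with rational coefficients contains the hull and excludes the point. There are countably many such halfspaces, so one fixed halfspace $H$ does this with positive probability.

Run the algorithm with the same seed on the instance with domain $\mathcal D\cap H$ and the same $F$ and $w_0$. On the event above, every earlier projection output lies in $H$. It is therefore also the unique answer to the same query over $\mathcal D\cap H$. The two runs coincide up to the offending point, which lies outside $\mathcal D\cap H$. This contradicts almost sure feasibility on the second instance. ∎

## Appendix D. Proof of Lemma 6

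Suppose $R_t(\sigma)=k<K$ and $\tau|k=\sigma|k$. By hypothesis, $Q_1,\dots,Q_t$ are the same for $\tau$ and $\sigma$. None of them contains $\sigma|k$, and they are closed under prefixes. Hence $R_1,\dots,R_t$ are also the same for both words. Conditioning on $\sigma|R_t$ thus places no restriction on the later letters, which proves the first claim.

Under this conditioning, $Q_{t+1}$ is fixed. For $i\ge0$, the event $R_{t+1}\ge k+i+1$ requires $\sigma|(k+i)\in Q_{t+1}$, which has probability at most $(1-1/q)^i$. Summing over $i$ gives $\mathrm E[R_{t+1}-R_t]\le q$. By Markov's inequality, $\Pr(R_P=K)\le qP/(K-1)=1/2$. ∎

## Appendix E. Proof of Lemma 8

Suppose $y$ does not hit $v$. If $y\in\mathcal D_\tau$ for every $\tau$ extending $v$, all the projections equal $y$. Otherwise $y=p_{g_\tau}(\theta)+te(\theta)$ for one such $\tau$, with $t>0$ and necessarily $\theta\notin I_v$. By (9), all these domains have the same boundary point with normal $e(\theta)$. That point is their common projection of $y$.

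Now suppose $y$ hits all three words $va$, where $|v|=k$. Put $Y(\theta)=\langle y,e'(\theta)\rangle$, so that $Y^2+Y'^2=\|y\|^2$ and $Y''=-Y$. A hit at angle $\theta$ implies $Y(\theta)=g_\tau'(\theta)$. By (9), there are angles $\phi_a$, for $a\in\{-1,0,1\}$, with
$$|\phi_a-\theta_{va}|\le A\beta^{k+2},\qquad|Y(\phi_a)-\omega(\theta_{va})|\le A\beta^{k+2},\qquad|Y(\phi_a)|\le1 .$$

We first bound $\|y\|$. We have $\beta^{k+1}\le\phi_1-\phi_{-1}\le3\beta^{k+1}$ and $|Y(\phi_1)-Y(\phi_{-1})|\le13\beta^{k+1}$. By the mean value theorem, $|Y'(\xi)|\le13$ at some $\xi$ between these angles. Also $|Y(\xi)|\le1+3\beta\|y\|$. Hence $\|y\|\le14+\|y\|/2$, that is, $\|y\|\le28$.

It follows that $|Y(\theta_{va})-\omega(\theta_{va})|\le29A\beta^{k+2}$ for each $a$, and that $|\Delta_vY|\le28\beta^{2k+2}$. Therefore
$$\Delta_v\omega\le28\beta^{2k+2}+116A\beta^{k+2}.$$
On the other hand, (7) gives $\Delta_v\omega\ge2\beta^{k+1}/A-5\beta^{2k+2}$. Together these imply $2/A\le(33+116A)\beta$, which is false for $\beta=A^{-3}$ and $A\ge1000$. ∎
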